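# Hardy's uncertainty principle on lattices for arbitrary windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hardy's uncertainty principle for the short-time Fourier transform states that a bound $|V_gf(z)|\le C(1+|z|)^Ne^{-\pi|z|^2/2}$ on the plane forces signal and window to be shifted Gaussians times polynomials. Grohs, Liehr and Rathmair discretized this principle for the Gaussian window. We discretize it without any assumption on the window. If $f,g\in L^2(\mathbb R)$ satisfy the bound on a lattice of density $D>1+N/2$, then the samples are those of a pair of shifted Gaussians times polynomials. At density two an additional sign pattern can occur. The threshold is sharp: every lattice of non-integer density $D>1$ carries Gabor frame coefficients of size $|\lambda|^{2D-2}e^{-\pi|\lambda|^2/2}$ which have no continuous counterpart.

## 1. Introduction

This article studies how fast the samples of a short-time Fourier transform can decay. For $z=x+i\omega\in\mathbb C$ and $f,g\in L^2(\mathbb R)$, put
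$$\rho(z)g(t)=e^{-\pi ix\omega}e^{2\pi i\omega t}g(t-x),\qquad V_gf(z)=\langle f,\rho(z)g\rangle .$$
The Gaussian $\varphi(t)=2^{1/4}e^{-\pi t^2}$ satisfies $V_\varphi\varphi=\gamma$, where $\gamma(z)=e^{-\pi|z|^2/2}$. We consider the condition
$$|V_gf(z)|\le C(1+|z|)^N\gamma(z),\tag{1.1}$$
with a real number $N\ge0$. If (1.1) holds on $\mathbb C$ and $f,g\neq0$, then $f$ and $g$ are polynomial multiples of $\varphi$, up to a common time-frequency shift. This form of Hardy's theorem is due to Gröchenig and Zimmermann [GZ] for $N=0$, and to Bonami, Demange and Jaming [BDJ] in general.

Let $\Lambda=\mathbb Z\omega_1+\mathbb Z\omega_2$ be a lattice with covolume $s=\operatorname{Im}(\overline{\omega_1}\omega_2)>0$ and density $D=1/s$. In their work on phase retrieval, Grohs, Liehr and Rathmair call a set a *Liouville set* if every function in the Fock space $\mathcal F_\pi$ that is bounded on it is constant. They show that $\Lambda$ is a Liouville set exactly when $D>1$. They also show that for $g=\varphi$ and $N=0$ it suffices to test (1.1) on a set of stable sampling [GLR, Theorems 2.6 and 2.7].

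Their argument needs the Gaussian window, which makes $V_gf$ a weighted analytic function. In the continuous theorem, however, the shape of the window is part of the conclusion. This suggests the following problem.

**Question.** *On which lattices does Hardy's principle hold when nothing is known about the window?*

The conclusion can only concern the samples. Indeed, many invertible operators $B$ commute with all $\rho(\lambda)$, $\lambda\in\Lambda$, and the pairs $(f,g)$ and $((B^*)^{-1}f,Bg)$ have the same samples. With this understood, our answer is as follows.

> *On a lattice of non-integer density $D$, Hardy's principle of order $N$ holds for all square-integrable windows if and only if $D>1+N/2$.*

The dependence on $N$ is invisible for the Gaussian window, where $D>1$ suffices for every $N$. For $N=0$ we obtain a statement about all lattices.

> *A lattice is a Liouville set if and only if no short-time Fourier transform has nonzero samples of size $o(\gamma)$ on it. In particular, in a redundant Gabor frame over a lattice, no nonzero signal has coefficients that decay faster than those of the Gaussian in the Gaussian frame.*

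The proof regards the samples as a twisted convolution operator of von Neumann rank at most $s$. Exponential weights move the range of this operator along a holomorphic curve of subspaces. A Chern number accounts for the whole Gaussian factor in (1.1), and the polynomial factor bounds the degree of the curve. If $D>1+N/2$, then this curve, or the one belonging to the adjoint, has too small a degree to span $\ell^2(\Lambda)$. This turns the problem into a linear one.

## 2. Results

### 2.1. Hardy's principle above the threshold

**Definition 2.1.** Let $\mathcal H_z^m=\{\rho(z)(p\varphi): p\text{ a polynomial of degree}\le m\}$. A *Hermite sequence of order at most $N$* is a sequence $V_{g_0}f_0|_\Lambda$ with $f_0\in\mathcal H_z^j$, $g_0\in\mathcal H_z^k$, $z\in\mathbb C$ and $j+k\le N$.

The Hermite sequences of order zero are the multiples of $\chi\gamma$, where $\chi$ is a character of $\Lambda$. We also need the sign pattern $\varsigma(m\omega_1+n\omega_2)=(-1)^{mn}$.

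**Theorem 2.2.** *Let $N\ge0$ and let $\Lambda$ be a lattice of density $D>1+N/2$. Suppose that $f,g\in L^2(\mathbb R)$ satisfy (1.1) on $\Lambda$, and put $c=V_gf|_\Lambda$.*

1. *If $D\ne2$, then $c$ is a Hermite sequence of order at most $N$.*
2. *If $D=2$, then $c$ or $\varsigma c$ is a Hermite sequence of order at most $N$.*

No decay, smoothness, frame bound or Bessel bound is assumed for $g$. The case $N=0$ immediately gives the next statement.

**Corollary 2.3.** *Let $D>1$ and let $\{\rho(\lambda)g:\lambda\in\Lambda\}$ be complete in $L^2(\mathbb R)$. If $V_gf(\lambda)=o(\gamma(\lambda))$ as $\lambda\to\infty$ in $\Lambda$, then $f=0$.*

### 2.2. Sharpness

**Theorem 2.4.** *In each of the following cases there are $f,g\in L^2(\mathbb R)$ such that $c=V_gf|_\Lambda$ has the stated form and is not a Hermite sequence of any order.*

1. *$D\le1$, and $c=\delta_0$.*
2. *$D=2$, and $c=\varsigma\gamma$.*
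3. *$D>1$ is not an integer, and $c(\lambda)=(1+o(1))|\lambda|^{2D-2}\gamma(\lambda)$.*

*In (2) and (3), the window $g$ generates a Gabor frame over $\Lambda$.*

The sequence in (3) behaves like the ambiguity function of a Hermite function of fractional order $D-1$. The two theorems decide all pairs $(D,N)$ except those with an integer $D\ge2$ and $N\ge2D-2$, about which we make no claim.

**Remark 2.5.** For $g=\varphi$ the threshold does not depend on $N$. Suppose $F\in\mathcal F_\pi$ grows polynomially on a Liouville set. Subtract a Taylor polynomial and divide by a high power of $z$. The quotient is bounded on the set, so it is constant, and $F$ is a polynomial.

**Remark 2.6.** Unlike in [GLR], the lattice cannot be replaced by a general set of stable sampling. Let $g=1_{[0,1/n]}$. Remove from $n^{-1}(\mathbb Z+i\mathbb Z)$ the points of $i\mathbb R\setminus in\mathbb Z$. The remaining set $\Gamma$ has density $n^2$, and $g$ generates a frame over $\Gamma$. Yet $V_gg$ vanishes on $\Gamma\setminus\{0\}$.

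### 2.3. Previous work

#### 2.3.1. Discrete Hardy theorems

The closest results are [GZ, BDJ], for arbitrary windows on the whole plane, and [GLR], for the Gaussian window on discrete sets. Lysen [Ly] proved a discrete Hardy theorem for a function and its Fourier transform. His sampling sets become arbitrarily dense at infinity. For arbitrary windows and $D>1$, Linnell's method [Li] excludes nonzero samples of finite support.

#### 2.3.2. Noncommutative tori

The inequality between the energy and the Chern number of a projection comes from [DKL]. It was connected with Gabor frames in [DLL]. Its commutative version was used in [JGQ] to bound second moments of flat-band Hamiltonians. Integrality of the Chern number at finite energy goes back to [BES].

#### 2.3.3. Amoebas and Toeplitz operators

Our function $\Phi$ in Section 4.3 is modelled on the Ronkin function and on the lower bound of Passare and Rullgård [PR] for its Hessian. Theorem 2.2 can also be read as a periodic analogue of the finite rank theorems for Toeplitz operators [Lu, AR]. The integration by parts behind Theorem 2.4(3) is borrowed from the theory of hypergeometric integrals [AK].

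## 3. Notation

We write $x\cdot\lambda=\operatorname{Re}(x\bar\lambda)$, and $B_\varrho(x)$ for a disk. With $\kappa(z,w)=e^{\pi i\operatorname{Im}(z\bar w)}$ one has $\rho(z)\rho(w)=\kappa(z,w)\rho(z+w)$. Put $C_gf=V_gf|_\Lambda$. For Schwartz $g$, the map $C_g:L^2(\mathbb R)\to\ell^2=\ell^2(\Lambda)$ is bounded.

The characters of $\Lambda$ are $\chi_z(\lambda)=e^{\pi(z\bar\lambda-\bar z\lambda)}$, where $z\in\mathbb C/\Lambda^\circ$ and $\Lambda^\circ=s^{-1}\Lambda$. The operators $\rho(\nu)$, $\nu\in\Lambda^\circ$, commute with $\rho(\Lambda)$. We denote by $\sigma$ the modified Weierstrass function of $\Lambda^\circ$ [GL]. It is odd and entire, its zeros are simple and form $\Lambda^\circ$, and
$$\sigma(z+\nu)=\pm e^{\pi s(\bar\nu z+|\nu|^2/2)}\sigma(z),\qquad\nu\in\Lambda^\circ.\tag{3.1}$$

The Fock space $\mathcal F_\alpha$ consists of the entire functions in $L^2(\frac\alpha\pi e^{-\alpha|z|^2}dA)$. The vectors $e_z=\rho(z)\varphi/\gamma(z)$ depend holomorphically on $z$, and $\mathcal H_z^m$ is spanned by the derivatives $e_z^{(j)}$, $j\le m$. The map $u\mapsto u^\sharp$, $u^\sharp(z)=\langle e_z,u\rangle$, is antiunitary from $L^2(\mathbb R)$ onto $\mathcal F_\pi$. The function $u$ is Schwartz exactly when $u^\sharp\gamma$ decays rapidly [Gr]. A direct computation gives
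$$C_{e_z}e_w(\lambda)=\gamma(\lambda)\,e^{\pi(w\bar\lambda-\bar z\lambda+w\bar z)}.\tag{3.2}$$
Differentiating, we obtain
$$C_{e_z^{(k)}}e_z^{(j)}=\chi_z\,\gamma\,p_{z,j,k},\tag{3.3}$$
where the polynomial $p_{z,j,k}$ contains the monomial $\bar\lambda^j\lambda^k$, and all its monomials divide that one.

From now on $s<1$, except in the proof of Theorem 2.4(1).

## 4. Twisted convolution operators

### 4.1. Rank

Define twisted translations on $\ell^2$ by $T_\mu\delta_\lambda=\kappa(\mu,\lambda)\delta_{\lambda+\mu}$. Then $C_g\rho(\mu)=T_\mu C_g$. Let $\mathcal M$ be the algebra of bounded operators commuting with all $T_\mu$. An element $X\in\mathcal M$ is determined by $\hat X=X\delta_0$, and
$$\widehat{XY}(\lambda)=\sum_{\mu+\nu=\lambda}\kappa(\nu,\mu)\hat X(\mu)\hat Y(\nu),\qquad\widehat{X^*}(\lambda)=\overline{\hat X(-\lambda)}.$$
For $c\in\ell^1$, let $[c]\in\mathcal M$ be the operator with coefficients $c$. Then $\|[c]\|\le\|c\|_1$, and $[C_gf]=C_gC_f^*$ for Schwartz $f,g$.

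The functional $\tau(X)=\hat X(0)$ is a faithful normal trace, and $\|X\|_2=\tau(X^*X)^{1/2}=\|\hat X\|_{\ell^2}$. We identify $\ell^2$ with the $\mathcal M$-bimodule $L^2(\mathcal M)$. A closed subspace invariant under all $T_\mu$ has a *dimension*, the trace of its projection. The *rank* $\operatorname{rk}X$ is the dimension of $\overline{\operatorname{ran}}\,X$. We use the following standard facts; see [Ta] for background.

* **(R1)** One has $\operatorname{rk}X=\operatorname{rk}X^*$. If $X$ is injective on an invariant subspace $V$, then $\dim\overline{XV}=\dim V$.
* **(R2)** If $\|Xu\|\le\delta\|u\|$ on $V$, then the spectral projection of $|X|$ for $[0,\delta]$ has trace at least $\dim V$. The same holds with $\ge$ and $[\delta,\infty)$.
* **(R3)** Consequently, the rank is lower semicontinuous in norm. Suppose $X_k\to X$ in norm, the ranks are equal, and $X$ has closed range. Then $X_k$ has closed range for large $k$, and the range projections converge in norm.
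* **(R4)** For irrational $s$, the algebra $\mathcal M$ is a factor. If $s$ has denominator $q$, choose unitary $q\times q$ matrices with $U_1U_2=e^{2\pi is}U_2U_1$. Then $[\delta_{\omega_j}]\mapsto\zeta_jU_j$ embeds $\mathcal M$ in $L^\infty(\mathbb T^2,\mathbb C^{q\times q})$, and the normalized matrix trace is the center-valued trace.

The first half of the next lemma is a familiar form of the density theorem for Gabor systems.

**Lemma 4.1.** *If $f,g\in L^2(\mathbb R)$ and $c=C_gf\in\ell^1$, then $\operatorname{rk}[c]\le s$. If $g$ generates a frame, then $\dim\operatorname{ran}C_g=s$. Conversely, if $c$ decays exponentially and $\operatorname{rk}[c]=s$, then $c=C_gf$ for some $f\in L^2(\mathbb R)$ and some $g$ generating a frame.*

*Proof.* On its maximal domain, $C_g$ is closed. Its polar decomposition gives a partial isometry $U:L^2(\mathbb R)\to\ell^2$ onto $\overline{\operatorname{ran}}\,C_g$ with $U\rho(\mu)=T_\mu U$. Any such bounded intertwiner equals $C_h$ with $h=U^*\delta_0$. By Moyal's identity,
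$$\dim\overline{\operatorname{ran}}\,C_g=\|h\|^2=\int_{\mathbb C}|V_h\varphi|^2\,dA=\int_{\mathbb C/\Lambda}\|U\rho(-z)\varphi\|^2\,dA(z)\le s,$$
with equality if $U$ is isometric. Since $[c]\delta_\mu=T_\mu c\in\operatorname{ran}C_g$, the first two claims follow.

For the converse, recall that $\varphi$ generates a frame [Gr]. Hence $\operatorname{ran}[\gamma]=\operatorname{ran}C_\varphi$ has dimension $s$. The range projections of $[c]$ and $[\gamma]$ have the same center-valued trace, by (R4) and because a real-analytic matrix function has constant rank almost everywhere. So a partial isometry $X\in\mathcal M$ maps $\operatorname{ran}C_\varphi$ onto $\overline{\operatorname{ran}}\,[c]$. The intertwiner $XC_\varphi=C_g$ is bounded below, and its range contains $c$. ∎

### 4.2. Energy and Chern number

Define derivations by $\widehat{\nabla X}=\bar\lambda\hat X$ and $\widehat{\nabla_vX}=(v\cdot\lambda)\hat X$. The *energy* of $X$ is
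$$\mathcal E(X)=\sum_\lambda|\lambda|^2|\hat X(\lambda)|^2=\|\nabla X\|_2^2=\|\nabla_1X\|_2^2+\|\nabla_iX\|_2^2 .$$
For a projection $P$ of finite energy, the Leibniz rule gives $(\nabla P)P=(1-P)\nabla P$. Put
$$\mathcal D(P)=\|(1-P)\nabla P\|_2^2,\qquad\operatorname{ch}(P)=\frac\pi s\big(\|P\nabla P\|_2^2-\mathcal D(P)\big).$$
Then
$$\mathcal E(P)=\frac s\pi\operatorname{ch}(P)+2\mathcal D(P),\qquad\mathcal E(P)\ge\frac s\pi|\operatorname{ch}(P)|.\tag{4.1}$$

Call $X$ *smooth* if $\hat X$ decays rapidly. For a smooth projection, $\operatorname{ch}(P)=-\frac{2\pi i}s\tau(P[\nabla_1P,\nabla_iP])$ is Connes' Chern number, and it is classical that
$$\operatorname{ch}(P)\in\mathbb Z,\qquad\tau(P)-s\operatorname{ch}(P)\in\mathbb Z.\tag{4.2}$$
Indeed, $K_0$ of the rotation algebra is generated by $1$ and the Powers–Rieffel projection, on which $(\tau,\operatorname{ch})$ equals $(1,0)$ and $(s,1)$ [Co, PV, Ri, El]. The sign convention can be checked on the projection onto $\operatorname{ran}C_\varphi$, which has trace $s$ and $\mathcal D=0$.

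Our projections need not be smooth. The following smoothing argument is analogous to one of Schoen and Uhlenbeck [SU].

**Lemma 4.2.** *Property (4.2) holds for every projection $P\in\mathcal M$ of finite energy. In particular, $\mathcal E(P)\ge s/\pi$ for all projections $P\neq0,1$.*

*Proof.* Let $X_\varepsilon=[e^{-\varepsilon|\lambda|^2}\hat P]$ and $a=|\lambda\hat P|\in\ell^2$. We have
$$\big|e^{-\varepsilon|\mu+\nu|^2}-e^{-\varepsilon|\mu|^2-\varepsilon|\nu|^2}\big|\le2\varepsilon|\mu||\nu|e^{-\varepsilon|\mu+\nu|^2/2}.$$
Since $P=P^2$, it follows that
$$\|X_\varepsilon-X_\varepsilon^2\|\le2\varepsilon\sum_\lambda e^{-\varepsilon|\lambda|^2/2}(a*a)(\lambda).$$
This tends to zero with $\varepsilon$, because $a*a$ vanishes at infinity. The smooth elements are closed under holomorphic functional calculus. Hence the self-adjoint operator $X_\varepsilon$ has a smooth spectral projection $P_\varepsilon$ with $\delta_\varepsilon=\|P_\varepsilon-X_\varepsilon\|\to0$.

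Differentiating $[P_\varepsilon,X_\varepsilon]=0$ gives $[\nabla P_\varepsilon,X_\varepsilon]=[\nabla X_\varepsilon,P_\varepsilon]$. Since $\nabla P_\varepsilon$ is off-diagonal with respect to $P_\varepsilon$,
$$(1-2\delta_\varepsilon)\|\nabla P_\varepsilon\|_2\le\|[\nabla P_\varepsilon,X_\varepsilon]\|_2\le\|\nabla X_\varepsilon\|_2\le\|\nabla P\|_2 .$$
Moreover $P_\varepsilon\to P$ in $\|\cdot\|_2$, and hence strongly. Therefore $\nabla P_\varepsilon\to\nabla P$ in $\ell^2$. Trace and Chern number converge, and (4.2) passes to the limit. If $0<\tau(P)<1$, then (4.2) forces $\operatorname{ch}(P)\ne0$, and (4.1) gives the last claim. ∎

**Lemma 4.3.** *Let $P_k\in\mathcal M$ be projections of trace $r$, and let $0\le p_k\le P_k$ with $\tau(p_k)\to r$ and $E=\liminf\mathcal E(p_k)<\infty$. Then a subsequence of $(P_k)$ converges strongly to a projection $P$ with $\tau(P)=r$ and $\mathcal E(P)\le E$.*

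*Proof.* A bounded sequence of bounded energy is relatively compact in $\ell^2$, and $\|P_k-p_k\|_2^2\le\tau(P_k-p_k)\to0$. On bounded subsets of $\mathcal M$, convergence in $\|\cdot\|_2$ is strong convergence. Fatou's lemma gives the energy bound. ∎

If $s=1/2$, then $\varsigma(\lambda+\mu)=\varsigma(\lambda)\varsigma(\mu)\kappa(\lambda,\mu)^2$. So the antiunitary involution $Jc=\varsigma\bar c$ satisfies $JT_\mu J=\varsigma(\mu)T_\mu$. The map $X\mapsto JXJ$ preserves $\mathcal M$, rank and energy, and
$$J[c]J=[Jc],\qquad\operatorname{ch}(JPJ)=-\operatorname{ch}(P).\tag{4.3}$$
The last identity holds because $\|JPJ\,\nabla(JPJ)\|_2^2=\|P(\nabla P)^*\|_2^2=\mathcal D(P)$.

### 4.3. Exponential weights

Let $c\ne0$ decay faster than every exponential. For $x\in\mathbb C$ put
$$A_x=[e^{x\cdot\lambda}c],\qquad L(x)=\log\|A_x\|_2 .$$
The function $L$ is smooth and convex. Let $P_x$ and $Q_x$ be the range projections of $A_x$ and $A_x^*$. For $y\in\mathbb R$ and $B=e^yA_x$, put
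$$\Phi(x,y)=\tau\log(1+B^*B),\qquad p=1-(1+BB^*)^{-1},\qquad q=1-(1+B^*B)^{-1}.$$
As $y$ runs from $-\infty$ to $\infty$, the operators $p$ and $q$ increase from $0$ to $P_x$ and $Q_x$. Also $\partial_y\Phi=2\tau(p)=2\tau(q)$ and $\partial_y^2\Phi>0$.

**Lemma 4.4.** *For every direction $(v,a)\in\mathbb C\times\mathbb R$,*
$$\partial^2_{(v,a)}\Phi\ge2\|\nabla_vp\|_2^2+2\|\nabla_vq\|_2^2 .$$
*Moreover, $r=\operatorname{rk}A_x$ does not depend on $x$.*

*Proof.* For any holomorphic $\mathcal M$-valued function $B(\zeta)$, put
$$R=(1+B^*B)^{-1},\quad S=(1+BB^*)^{-1},\quad K=BR^{1/2}=S^{1/2}B,\quad Y=S^{1/2}B'R^{1/2}.$$
We have $\partial\,\tau\log(1+B^*B)=\tau(RB^*B')$ and $1-BRB^*=S$. Hence
$$\bar\partial\partial\,\tau\log(1+B^*B)=\|Y\|_2^2,\qquad\partial S=-S^{1/2}YK^*.\tag{4.4}$$

Take $B(\zeta)=[e^{y+x\cdot\lambda+\zeta(v\cdot\lambda+a)}c]$. For a character $\chi$, the operator $[\chi c]$ is the conjugate of $[c]$ by multiplication with $\chi$, and this conjugation preserves $\tau$. So $\tau\log(1+B^*B)$ depends only on $\operatorname{Re}\zeta$, and $\partial^2_{(v,a)}\Phi=4\|Y\|_2^2$.

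Now $B'=\nabla_vB+aB$ and $\nabla_v(B^*)=-(\nabla_vB)^*$. Thus $\nabla_v(B^*B)=B^*B'-B'^*B$ and $\nabla_v(BB^*)=B'B^*-BB'^*$. It follows that
$$\nabla_vR=R^{1/2}Y^*K-K^*YR^{1/2},\qquad\nabla_vS=KY^*S^{1/2}-S^{1/2}YK^*.$$
Therefore $-\nabla_vR$ and $\nabla_vS$ are the diagonal entries of
$$\mathcal U\begin{pmatrix}0&Y^*\\-Y&0\end{pmatrix}\mathcal U^*,\qquad\text{where }\ \mathcal U=\begin{pmatrix}R^{1/2}&-K^*\\K&S^{1/2}\end{pmatrix}\text{ is unitary.}$$
This gives $\|\nabla_vR\|_2^2+\|\nabla_vS\|_2^2\le2\|Y\|_2^2$, which is the inequality.

In particular $\Phi$ is convex. So $\operatorname{rk}A_x=\lim_{y\to\infty}\Phi(x,y)/(2y)$ is a bounded convex function on the plane, and is constant. ∎

**Lemma 4.5.** *Suppose that $A_{x_0}$ has closed range. There is a constant $C$ such that, for all $y\ge0$ and $\varrho>0$,*
$$\frac1{2\pi}\int_{B_\varrho(x_0)}\Delta_x\Phi(x,y)\log\frac\varrho{|x-x_0|}\,dA(x)\le C+\frac r{2\pi}\int_0^{2\pi}\log\big(1+e^{2L(x_0+\varrho e^{i\theta})}\big)\,d\theta .$$
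*The same bound holds with $2\mathcal E(P_x)+2\mathcal E(Q_x)$ in place of $\Delta_x\Phi$.*

*Proof.* The nonzero spectrum of $|A_{x_0}|$ is bounded below, so $\Phi(x_0,y)-2ry\ge-C$. Jensen's inequality gives $\Phi(x,y)-2ry\le r\log(e^{-2y}+e^{2L(x)}/r)$. Green's formula now yields the first claim. For the second, use $\Delta_x\Phi\ge2\mathcal E(p)+2\mathcal E(q)$ and Fatou's lemma as $y\to\infty$. ∎

## 5. Auxiliary results

This section concerns the invariant subspace
$$\mathcal W(c)=\overline{\sum_{w\in\mathbb C}\operatorname{ran}[e^{w\bar\lambda}c]}.$$
We show that $\mathcal W(c)\ne\ell^2$ implies the conclusion of Theorem 2.2. We then estimate the dimension of $\mathcal W(c)$.

### 5.1. Hermite windows

Call a finite sum $\mathcal G=\sum_l\mathcal H_{z_l}^{m_l}$ *admissible* if the $z_l$ are distinct modulo $\Lambda^\circ$. The next lemma follows the method of [GL].

**Lemma 5.1.** *Let $\mathcal G$ be admissible and $M=\sum_l(m_l+1)$.*

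1. *If $Ms\ge1$, the ranges of the operators $C_g$, $g\in\mathcal G$, span a dense subspace of $\ell^2$.*
2. *If $Ms<1$ and $g_1,\dots,g_n\in\mathcal G$ are linearly independent, then $(f_i)\mapsto\sum_iC_{g_i}f_i$ is bounded below on $L^2(\mathbb R)^n$.*

*Proof.* Let $\Sigma(z)=\prod_l(\sigma(z-z_l)e^{\pi s\bar z_lz})^{m_l+1}$. By (3.1), $|\Sigma|\gamma^{Ms}$ is $\Lambda^\circ$-periodic.

(1) Let $k\in\ell^2$ be orthogonal to these ranges. For a Schwartz function $\psi$ put $u=\sum_\lambda\overline{k(\lambda)}\rho(-\lambda)\psi$, so that $\langle u,g\rangle=\langle C_g\psi,k\rangle$. For $\nu\in\Lambda^\circ$ we have $C_{\rho(\nu)g}=C_g\rho(-\nu)$. Hence $u\perp\rho(\nu)\mathcal G$, which means that $u^\sharp/\Sigma$ is entire.

Since $u^\sharp\gamma$ vanishes at infinity and $Ms\ge1$, this quotient tends to zero outside small disks around the zeros of $\Sigma$. The maximum principle gives $u=0$. Taking $g=\psi=e_z$ shows that $\sum_\lambda\chi_z\gamma\bar k=0$ for all $z$. Thus $k=0$.

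(2) The $M$ functions $\Sigma(z)/(z-z_l)^j$, $1\le j\le m_l+1$, have the form $u^\sharp$ with $u$ Schwartz. The span of these $u$ is orthogonal to $\rho(\nu)\mathcal G$ for $\nu\in\Lambda^\circ\setminus\{0\}$, and it pairs nondegenerately with $\mathcal G$. So it contains vectors $h_i$ with $\langle h_i,\rho(\nu)g_j\rangle=\delta_{ij}\delta_{\nu,0}$. Janssen's representation [Gr] reads
$$C_h^*C_g=s^{-1}\sum_{\nu\in\Lambda^\circ}\langle h,\rho(\nu)g\rangle\rho(\nu).$$
It gives $C_{h_i}^*C_{g_j}=s^{-1}\delta_{ij}I$, so the map has a bounded left inverse. ∎

### 5.2. A rigidity statement

**Proposition 5.2.** *Let $c=b\gamma\neq0$ with $|b(\lambda)|\le C(1+|\lambda|)^N$. If $\operatorname{rk}[c]\le s$ and $\mathcal W(c)\ne\ell^2$, then $c$ is a Hermite sequence of order at most $N$.*

*Proof. Step 1: $b$ is an exponential polynomial.* Let $\mathcal X$ be the space of polynomially bounded sequences $b'$ such that $b'e^{w\bar\lambda}\gamma\in\mathcal W(c)$ for all $w$. It contains $b$. It is translation invariant, since $T_\mu(b'e^{w\bar\lambda}\gamma)$ is a nonzero multiple of $b'(\cdot-\mu)e^{(w+\pi\mu)\bar\lambda}\gamma$. Differentiation in $w$ shows that $\bar\lambda\mathcal X\subseteq\mathcal X$.

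Let $\beta$ be the distribution on $\mathbb C/\Lambda^\circ$ whose value on $z\mapsto\chi_z(\lambda)$ is $b(\lambda)$. For $k\perp\mathcal W(c)$ and $w\in\mathbb C$, consider the smooth function $K(z)=\langle\chi_ze^{w\bar\lambda}\gamma,k\rangle$. The Fourier coefficients of $K\beta$ are $\langle b(\cdot-\mu)e^{w\bar\lambda}\gamma,k\rangle=0$. So $K$ vanishes on $\operatorname{supp}\beta$.

By (3.2), this says that $\operatorname{ran}C_{e_z}\subseteq\mathcal W(c)$ for all $z\in\operatorname{supp}\beta$. Lemma 5.1(1) shows that $\operatorname{supp}\beta$ is finite. Hence
$$b=\sum_l\chi_{z_l}\,p_l(\lambda,\bar\lambda),$$
with nonzero polynomials $p_l$ and points $z_l$ distinct modulo $\Lambda^\circ$.

*Step 2: a factorization.* Let $m_l$ be the degree of $p_l$ in $\lambda$. By translation invariance, each $\chi_{z_l}p_l$ lies in $\mathcal X$. The polynomials $p$ with $\chi_{z_l}p\in\mathcal X$ form a space closed under both partial derivatives and under multiplication by $\bar\lambda$. This space therefore contains $1,\lambda,\dots,\lambda^{m_l}$.

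Differentiating (3.2) in $\bar z$ now shows that $\operatorname{ran}C_g\subseteq\mathcal W(c)$ for all $g\in\mathcal G=\sum_l\mathcal H_{z_l}^{m_l}$. By Lemma 5.1(1), this space $\mathcal G$ has $Ms<1$.

By (3.3), $\chi_{z_l}p_l\gamma$ is a linear combination of the sequences $C_{e^{(k)}_{z_l}}e^{(j)}_{z_l}$ with $k\le m_l$. Taking a rank factorization of each coefficient matrix, we obtain
$$c=\sum_{i=1}^nC_{g_i}f_i .$$
Here the $f_i$ are linearly independent, the $g_i\in\mathcal G$ are linearly independent, and each pair $f_i,g_i$ has a common center $z_l$. If $n=1$, then $c$ is a Hermite sequence, and (3.3) bounds its order by $N$.

*Step 3: $n=1$.* Let $a$ be the annihilation operator, $ae_w=we_w$, acting on an admissible space that contains all $f_i$. It has one Jordan block for each $z_l$, so its invariant subspaces are admissible. For $\xi\in\mathbb C$ define $S_\xi$ on $\mathcal G$ by $S_\xi e_z^{(k)}=e^{(k)}_{z-\bar\xi/\pi}$. Then (3.2) gives
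$$[e^{\xi\lambda}c]=\sum_iC_{S_\xi g_i}\,C^*_{e^{\xi a}f_i}.$$
By Lemma 5.1(2) for $S_\xi\mathcal G$, the kernel of this operator is $\bigcap_i\ker C^*_{e^{\xi a}f_i}$. Its rank is at most $s$ by Lemma 4.4. Hence the ranges of the operators $C_{e^{\xi a}f_i}$ span a space of dimension at most $s$.

Suppose $n\ge2$. Choose $\xi$ so that distinct eigenvalues $\theta$ of the induced action of $a$ on bivectors give distinct numbers $\operatorname{Re}(\xi\theta)$. As $t\to\infty$, the plane $e^{t\xi a}\operatorname{span}(f_1,f_2)$ then converges to an $a$-invariant plane. Let $u_1,u_2$ be a basis of the limit. By (R3), the operator $C_{u_1}C_{u_1}^*+C_{u_2}C_{u_2}^*$ has rank at most $s$. But the limit plane is admissible, so Lemmas 5.1 and 4.1 show that this rank is $\min(1,2s)>s$. This contradiction proves $n=1$. ∎

### 5.3. The span of a holomorphic family

A rational curve of degree $d$ in the Grassmannian of $r$-planes spans at most $r+d$ dimensions. We need the following analogue.

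**Proposition 5.3.** *In the setting of Section 4.3, suppose that $A_{x_0}$ has closed range for some $x_0$. Then*
$$\dim\mathcal W(c)\le r+\frac1\pi\int_{\mathbb C}\mathcal D(P_x)\,dA(x).$$

*Proof.* By Lemma 4.5, $P_x$ has finite energy for almost every $x$. We may assume that $I=\int\mathcal D(P_x)\,dA$ is finite. Put $A(w)=[e^{w\bar\lambda}c]$, and let $P(w)$ be its range projection. Since $A(w)$ is conjugate to $A_w$ by a character, $\mathcal D(P(w))=\mathcal D(P_w)$.

*Step 1: the derivative of $P(w)$.* Apply (4.4) to $B=e^yA(w)$. It gives $\|\partial S\|_2^2\le\frac14\Delta_w\Phi(w,y)$, which is bounded in $L^1_{\rm loc}$ by Lemma 4.5. As $y\to\infty$, we have $1-S\to P$ pointwise and boundedly in $\|\cdot\|_2$. Hence $P\in H^1_{\rm loc}(\mathbb C,L^2(\mathcal M))$.

Maps in this class which are bounded in operator norm obey the Leibniz rule, as one sees by restricting them to lines. Apply $\partial$, $\bar\partial$ and $\nabla$ to $(1-P)A=0$, and use $\partial A=\nabla A$ and $\bar\partial A=0$. This gives $(\partial P-\nabla P)P=0$ and $(\bar\partial P)P=0$. The adjoint of the last identity is $P\partial P=0$. Therefore $Z=\partial P$ satisfies
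$$Z=(1-P)ZP,\qquad\bar\partial P=Z^*,\qquad\|Z\|_2^2=\mathcal D(P).$$

*Step 2: a differential inequality.* For a projection $E\in\mathcal M$ and $0<\varepsilon<1$, put
$$H=1-E+\varepsilon E,\qquad\psi_\varepsilon=\tau\log(1-P+PHP)\le0 .$$
We claim that, in the sense of distributions,
$$\Delta\psi_\varepsilon\ge-4\mathcal D(P).\tag{5.1}$$
Let $G=(1-P+PHP)^{-1}$ and $\Pi=GPH$. Both $G$ and the logarithm are power series in $P(1-H)P$, an operator of norm at most $1-\varepsilon$, and may be differentiated termwise. One checks that
$$P\Pi=\Pi,\quad\Pi P=P,\quad PH(1-\Pi)=0,\quad H(1-\Pi)=(1-\Pi)^*H(1-\Pi)\ge0 .$$
Further, $\partial\psi_\varepsilon=\tau(\Pi\,\partial P)$ and $\tau(\Pi\,\bar\partial P)=0$. Hence
$$\bar\partial\partial\psi_\varepsilon=\bar\partial\,\tau(\Pi\,\partial P)-\partial\,\tau(\Pi\,\bar\partial P)=\tau\big((\bar\partial\Pi)Z\big)-\tau\big((\partial\Pi)Z^*\big).$$
The second equality holds for any two Hilbert space valued $H^1$ maps, by mollification.

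Differentiating $P\Pi=\Pi$ gives $(1-P)\partial\Pi=Z\Pi$ and $(1-P)\bar\partial\Pi=0$. The first relation yields $\tau((\partial\Pi)Z^*)=\|Z\|_2^2$. The second, together with the $\bar\partial$-derivative of $PH(1-\Pi)=0$, yields $\bar\partial\Pi=GZ^*H(1-\Pi)$. So $\tau((\bar\partial\Pi)Z)\ge0$, and (5.1) follows.

*Step 3: the choice of $E$.* Let $w_0=x_0,w_1,w_2,\dots$ be distinct and dense in $\mathbb C$. Let $\Omega_j$ be the projection onto the closed span of the ranges of $A(w_0),\dots,A(w_j)$. Then $\tau(\Omega_j)\to\dim\mathcal W(c)$.

Fix $m$ and $\delta>0$. For $1\le j\le m$, let $F_j$ be the spectral subspace of $|(1-\Omega_{j-1})A(w_j)|$ for $[\delta,\infty)$, and let $d_j=\dim F_j$. As $\delta\to0$, we have $\sum_jd_j\to\tau(\Omega_m)-r$. The operator $1-\Omega_{j-1}$ is bounded below on $A(w_j)F_j$. Therefore
$$\operatorname{ran}A(w_0)+A(w_1)F_1+\dots+A(w_m)F_m$$
is a topological direct sum. Let $E$ be the orthogonal projection onto the sum of the last $m$ spaces.

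Then $1-E$ is bounded below on $\operatorname{ran}P(w_0)$. By (R3), the same holds uniformly on $\operatorname{ran}P(w)$ for $w$ near $w_0$. So $\psi_\varepsilon\ge-C$ near $w_0$, uniformly in $\varepsilon$.

For $w$ near $w_j$, the space $A(w)F_j\subseteq\operatorname{ran}P(w)$ is closed and has dimension $d_j$. On this space, $\|(1-E)u\|\le C|w-w_j|\|u\|$. By (R2),
$$\psi_\varepsilon(w)\le d_j\log(C|w-w_j|^2+\varepsilon).$$

*Step 4: counting.* The potential
$$U(w)=\frac2\pi\int\log\frac{|w-x|}{1+|x|}\,\mathcal D(P_x)\,dA(x)$$
satisfies $\Delta U=4\mathcal D(P)$ and $U\le\frac{2I}\pi\log(1+|w|)$. By (5.1), $\psi_\varepsilon+U$ agrees almost everywhere with a subharmonic function. As $\varepsilon\downarrow0$, these functions decrease to a subharmonic function $v$, and $v\not\equiv-\infty$ by the bound near $w_0$.

Near $w_j$ we have $v\le2d_j\log|w-w_j|+C$. So $v-\sum_j2d_j\log|w-w_j|$ extends subharmonically to $\mathbb C$, and it cannot tend to $-\infty$ at infinity. Since $v\le\frac{2I}\pi\log(1+|w|)$, we get $\sum_jd_j\le I/\pi$. Let $\delta\to0$ and then $m\to\infty$. ∎

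## 6. Proofs of the main results

### 6.1. Existence of a weight with closed range

Lemma 4.5 and Proposition 5.3 both require one operator $A_{x_0}$ with closed range. We find it by choosing weights for which $A_x$ is close to a Gaussian operator.

**Proposition 6.1.** *Let $c\ne0$ satisfy $|c(\lambda)|\le C(1+|\lambda|)^N\gamma(\lambda)$ and $r=\operatorname{rk}[c]\le s$. Then $r=s$, and $A_{x_0}$ has closed range for some $x_0$.*

*Proof.* Completing the square gives
$$L(x)\le\frac{|x|^2}{2\pi}+N\log(2+|x|)+C.\tag{6.1}$$

*Step 1: the rank.* For $0<t<r$ define
$$\mathcal R_t(x)=\min_y\big(\Phi(x,y)-2ty\big).$$
The minimum is attained at the unique point $y_t(x)$ where $\tau(p)=\tau(q)=t$, and $y_t$ is smooth. In this proof, $p$ and $q$ are evaluated at $(x,y_t(x))$. Testing $y=-L(x)$ gives $\mathcal R_t\le1+2tL$.

By the chain rule, $\partial_v^2\mathcal R_t=\partial^2_{(v,a)}\Phi$ with $a=\partial_vy_t$. Lemma 4.4 therefore gives $\Delta\mathcal R_t\ge2\mathcal E(p)+2\mathcal E(q)$. By Lemmas 4.2 and 4.3, there are numbers $\eta_t>0$, tending to $0$ as $t\uparrow r$, such that $\mathcal E(p),\mathcal E(q)\ge s/\pi-\eta_t$ for all $x$. Hence
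$$G_t:=\Delta\mathcal R_t-\frac{4s}\pi+4\eta_t\ge0,\qquad\mathcal E(p)\le\frac s\pi+G_t .$$
Green's formula and (6.1) give
$$\frac1{2\pi}\int_{B_\varrho(0)}G_t(x)\log\frac\varrho{|x|}\,dA(x)\le\Big(\frac{t-s}\pi+\eta_t+o(1)\Big)\varrho^2\qquad(\varrho\to\infty).$$
The left side is nonnegative, so letting $t\uparrow r$ shows that $r=s$. We also obtain, with an absolute constant $C_0$ and for large $\varrho$,
$$\int_{B_{3\varrho}(0)}G_t\,dA\le C_0\,\eta_t\,\varrho^2.\tag{6.2}$$

*Step 2: contact points.* We use the contact set argument of Alexandrov, Bakelman and Pucci. Put $u=L-|x|^2/(2\pi)$ and fix $0<\varepsilon<1$. Let $\Gamma_\varepsilon$ be the closed set of points $x$ such that
$$u(x+v)\le u(x)+\operatorname{grad}u(x)\cdot v+\tfrac\varepsilon2|v|^2\quad\text{for all }v.$$
Let $\varrho$ be large and $|z|\le\varrho$. By (6.1), the function $u-\frac\varepsilon2|\cdot-z|^2$ attains its maximum at some $x\in B_{3\varrho}(0)$. This point lies in $\Gamma_\varepsilon$, and $z=x-\varepsilon^{-1}\operatorname{grad}u(x)$.

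On $\Gamma_\varepsilon$, the Hessian of $u$ lies between $-1/\pi$ and $\varepsilon$. So the map $x\mapsto z$ has Jacobian at most $4/\varepsilon^2$ there. By the area formula, $\Gamma_\varepsilon\cap B_{3\varrho}(0)$ has area at least $\pi\varepsilon^2\varrho^2/4$.

This bound is independent of $t$. In view of (6.2), we can choose $\varepsilon_k\to0$, then $t_k\to s$, and then $x_k\in\Gamma_{\varepsilon_k}$, so that $G_{t_k}(x_k)\to0$. By Lemma 4.3 we may assume that $P_{x_k}\to P$ strongly, where $\tau(P)=s$ and $\mathcal E(P)\le s/\pi$.

*Step 3: the limit.* Put $\ell_k=\operatorname{grad}L(x_k)$ and $c_k=e^{x_k\cdot\lambda-L(x_k)}c$, a unit vector in $\operatorname{ran}P_{x_k}$. Since $x_k\in\Gamma_{\varepsilon_k}$,
$$|c_k(\lambda)|e^{v\cdot\lambda}\le e^{L(x_k+v)-L(x_k)}\le\exp\Big(\ell_k\cdot v+\frac{1+\pi\varepsilon_k}{2\pi}|v|^2\Big).$$
Optimizing in $v$ gives $|c_k(\lambda)|\le\gamma(\lambda-\ell_k)^{1/(1+\pi\varepsilon_k)}$.

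Let $\mu_k\in\Lambda$ be nearest to $\ell_k$, and put $h_k=T_{-\mu_k}c_k\in\operatorname{ran}P_{x_k}$. Along a subsequence, $h_k\to h$ in $\ell^1$. The limit satisfies $\|h\|_2=1$, $Ph=h$, and $|h|\le\gamma(\cdot-\ell)$ for some $\ell$. Thus $h=b\,e^{\pi\ell\bar\lambda}\gamma$ with $b$ bounded.

We claim that $[h]$ has closed range and rank $s$. By (4.1) and Lemma 4.2, $\operatorname{ch}(P)=\pm1$, and the value $-1$ requires $s=1/2$. By (4.3), it suffices to treat $\operatorname{ch}(P)=1$. Then $\mathcal D(P)=0$.

For a rapidly decaying $h'\in\operatorname{ran}P$, applying $\nabla$ to $P[h']=[h']$ now shows that $\bar\lambda h'\in\operatorname{ran}P$. Summing the exponential series, we get $e^{w\bar\lambda}h\in\operatorname{ran}P$ for all $w$. So $\mathcal W(b\gamma)\subseteq\operatorname{ran}P$, a space of dimension $s<1$. By Proposition 5.2, $b$ is a multiple of a character. By (3.2), $[h]$ is a nonzero multiple of some $C_{e_z}C_{e_w}^*$. Both windows generate frames, which proves the claim.

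Finally, $[h_k]=e^{-L(x_k)}A_{x_k}[\delta_{-\mu_k}]$ has rank $s$ and converges to $[h]$ in norm. By (R3), $A_{x_k}$ has closed range for large $k$. ∎

### 6.2. Lattices above the threshold

*Proof of Theorem 2.2.* We may assume that $c\ne0$. By Lemma 4.1 and Proposition 6.1, $r=s$ and some $A_{x_0}$ has closed range. Insert (6.1) into Lemma 4.5 and subtract $s\varrho^2/\pi$ from both sides. For large $\varrho$ this gives
$$\frac1\pi\int_{B_\varrho(x_0)}\Big(\mathcal E(P_x)+\mathcal E(Q_x)-\frac{2s}\pi\Big)\log\frac\varrho{|x-x_0|}\,dA(x)\le2sN\log\varrho+C.$$
Both energies are at least $s/\pi$ by Lemma 4.2. Divide by $\log\varrho$ and let $\varrho\to\infty$. We obtain
$$\int\Big(\mathcal E(P_x)-\frac s\pi\Big)dA+\int\Big(\mathcal E(Q_x)-\frac s\pi\Big)dA\le2\pi sN.$$
Interchanging $f$ and $g$ replaces $[c]$ by $[c]^*$ and $P_x$ by $Q_{-x}$. It affects neither the hypothesis nor the conclusion. We may therefore assume that
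$$\int\Big(\mathcal E(P_x)-\frac s\pi\Big)dA\le\pi sN.\tag{6.3}$$

Next we determine $\operatorname{ch}(P_x)$. If $s$ is irrational, Lemma 4.2 gives $\operatorname{ch}(P_x)=1$ almost everywhere.

Let $s$ be rational. By (R4), $A_x$ is the restriction of a single holomorphic matrix function on $(\mathbb C\setminus\{0\})^2$ to the torus $|\zeta_j|=e^{x\cdot\omega_j}$. The range of this function defines a meromorphic map into a Grassmannian. A meromorphic map on a complex surface is holomorphic outside a closed discrete set. So, outside a closed discrete set of points $x$, the projection $P_x$ is smooth and depends smoothly on $x$. Its Chern number is constant on this connected set. By (4.1), (4.2) and (6.3), the constant is $1$, unless $s=1/2$, in which case it may be $-1$.

If $\operatorname{ch}(P_x)=1$ almost everywhere, then $\mathcal E(P_x)-s/\pi=2\mathcal D(P_x)$. Proposition 5.3 and (6.3) give
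$$\dim\mathcal W(c)\le s\Big(1+\frac N2\Big)<1 .$$
By Proposition 5.2, $c$ is a Hermite sequence of order at most $N$.

In the remaining case, (4.3) shows that the same argument applies to $Jc=\varsigma\bar c$. The Hermite sequences are stable under conjugation, because $\overline{V_gf}=V_{\check f}\check g$ with $\check f(t)=f(-t)$. So $\varsigma c$ is a Hermite sequence of order at most $N$. ∎

### 6.3. The examples

*Proof of Theorem 2.4.* (1) For $\Lambda=s\mathbb Z+i\mathbb Z$ with $s\ge1$, take $f=g=1_{[0,1]}$. Any lattice of covolume $s$ is the image of this one under a linear map of determinant one. The corresponding metaplectic operator transports the example. By (3.3), $\delta_0$ is not a Hermite sequence.

(2) By (4.3), $[\varsigma\gamma]=J[\gamma]J$ has rank $s$, so Lemma 4.1 applies. The sequence $\varsigma$ is bounded and is not a multiple of a character. Hence $\varsigma\gamma$ is not a Hermite sequence.

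(3) *The sequence.* For $\operatorname{Re}\zeta<0$, consider the $\Lambda^\circ$-periodic function
$$\beta_\zeta=\big(|\sigma(z)|^2e^{-\pi s|z|^2}\big)^{-\zeta}.$$
Near the origin it equals $|z|^{-2\zeta}e^{\zeta\phi(z)}$ with $\phi$ smooth. As a distribution, $|z|^{-2\zeta}$ continues analytically to all $\zeta\notin\{1,2,\dots\}$. Its Fourier transform is [GS]
$$\pi^{2\zeta-1}\frac{\Gamma(1-\zeta)}{\Gamma(\zeta)}\,|\xi|^{2\zeta-2}.$$
So $\beta=\beta_D$ is a real, even, periodic distribution, which is smooth and positive away from $\Lambda^\circ$.

Write $\beta(z)=\sum_\lambda b(\lambda)\chi_z(\lambda)$ and put $c=b\gamma$. Then $b$ is real and even. A smooth cutoff at the origin shows that $b(\lambda)|\lambda|^{2-2D}$ has a nonzero limit at infinity. Since $\beta$ has full support, $c$ is not a Hermite sequence. By Proposition 6.1 and Lemma 4.1, it remains to prove $\operatorname{rk}[c]\le s$; a constant multiple of $c$ then has the required form.

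*A large kernel.* Let $\Theta=\sum_\lambda c(\lambda)\rho(\lambda)$, a bounded self-adjoint operator on $L^2(\mathbb R)$. Checking on the vectors $e_z$, one finds
$$\int\chi_z(\lambda)\,u^\sharp(z)\overline{v^\sharp(z)}\,\gamma(z)^2\,dA(z)=\gamma(\lambda)\langle v,\rho(\lambda)u\rangle .$$
Thus $\langle v,\Theta u\rangle=\beta(u^\sharp\overline{v^\sharp}\gamma^2)$ for Schwartz $u,v$.

The identity $\sigma\,\partial\beta_\zeta=\zeta(\pi s\bar z\sigma-\sigma')\beta_\zeta$ persists under analytic continuation. Since $sD=1$, it gives
$$\sigma\,\partial\beta=(\pi\bar z\sigma-D\sigma')\beta .$$
Let $H$ be a linear combination of exponentials $e^{\xi z}$. Because $s<1$, the function $\sigma H\overline{v^\sharp}\gamma^2$ is Schwartz on $\mathbb C$. Applying $\partial\beta$ to it and integrating by parts, we obtain
$$\beta\big((\mathsf LH)\,\overline{v^\sharp}\gamma^2\big)=0,\qquad\text{where }\ \mathsf LH=\sigma H'-(D-1)\sigma'H .$$
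Hence $\Theta u=0$ whenever $u^\sharp=\mathsf LH$.

Regard $\mathsf L$ as a densely defined operator from $\mathcal F_{\pi(1-s)}$ to $\mathcal F_\pi$. It is closable, and its closure is given by the same formula. The closure is injective. Indeed, a solution of $\mathsf LH=0$ is locally a multiple of $\sigma^{D-1}$, which is not single-valued because $D\notin\mathbb Z$.

On $\mathcal F_\alpha$, consider the unitary translations $F\mapsto e^{\alpha(\bar\nu z-|\nu|^2/2)}F(z-\nu)$, $\nu\in\Lambda^\circ$. By (3.1) and the identity $1-s=(D-1)s$, the operator $\mathsf L$ intertwines these translations up to signs. So does the isometry $U$ in the polar decomposition of its closure. The range of $U$ lies in $(\ker\Theta)^\sharp$.

*The dimension of the kernel.* Let $k_z$ and $k'_w$ be the normalized reproducing kernels of $\mathcal F_\pi$ and $\mathcal F_{\pi(1-s)}$. Let $\mathcal Q$ be a period cell of $\Lambda^\circ$. The function $m(z,w)=|\langle Uk'_w,k_z\rangle|^2$ is invariant under simultaneous translation of $z$ and $w$ by $\Lambda^\circ$. Therefore
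$$\int_{\mathcal Q}\|U^*k_z\|^2dA(z)=(1-s)\int_{\mathcal Q}\int_{\mathbb C}m\,dA(w)\,dA(z)=(1-s)\int_{\mathcal Q}\int_{\mathbb C}m\,dA(z)\,dA(w)=(1-s)|\mathcal Q| .$$

For each $n\ge0$, the mean of $\langle\Theta^n\rho(z)\varphi,\rho(z)\varphi\rangle$ over $\mathcal Q$ equals $\tau([c]^n)$. So the spectral measure of $[c]$ with respect to $\tau$ is the mean of the spectral measures of $\Theta$ at the vectors $\rho(z)\varphi$. Since $(\rho(z)\varphi)^\sharp=k_z$, the last display shows that this measure gives mass at least $1-s$ to the point $0$. Thus $\operatorname{rk}[c]\le s$. ∎
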